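# CONVERGENCE RATE OF INDIVIDUAL ITERATES IN PRIMAL-DUAL CONSTRAINED REINFORCEMENT LEARNING WITH SOFTMAX POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the individual policies produced by the natural policy gradient primal-dual method (NPG-PD) for constrained Markov decision processes (CMDPs), with no regularization, optimism or averaging. Our main result determines its last-iterate exponent. Suppose that the optimal policy is deterministic with a margin, all multipliers are positive, and the distribution mismatch coefficient is finite. For almost every such budget, constant step-sizes give an error of order $t^{-3/4}$, up to a correction in the exponent that vanishes with the dual step-size. The matching lower bound holds on every one of these instances. For a single constraint we also remove all three hypotheses: one of the first $T$ iterates is simultaneously $\mathcal O(T^{-1/2})$-optimal and $\mathcal O(T^{-1/2})$-feasible, and a model-free procedure finds an $\epsilon$-accurate iterate with $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories. This second guarantee fails with two constraints.

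## 1 INTRODUCTION

Constrained reinforcement learning (RL) maximizes reward subject to budgets on expected costs (Altman, 1999). The standard algorithm pairs a policy step on the Lagrangian with a gradient step on the multipliers. Its guarantees concern a mixture of all past policies (Ding et al., 2020), whereas an application deploys one policy.

Our starting point is the paper *Convergence Rate of Primal-Dual Approach to Constrained Reinforcement Learning with Softmax Policy*, cited as [PD-PG]. It works with a deterministic optimal policy and states $\mathcal O(T^{-1/2})$ bounds for the smallest reward gap and the smallest violation among the iterates. These two minima may occur at different times. This raises three questions: (i) if the optimal policy is deterministic, how fast do the iterates themselves converge? (ii) if it is not, must some iterate be both nearly optimal and nearly feasible? (iii) how many samples are needed to find that iterate? We address them for the natural gradient with softmax policy.

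### 1.1 MAIN CONTRIBUTIONS

**Constrained RL with Exact Policy Gradient.** Let $\mathrm{Err}(\pi)$ be the reward gap plus a multiple of the constraint violation. Under the hypotheses in the abstract, Theorem 1 gives

$$\limsup_{t\to\infty}\frac{\log \mathrm{Err}(\pi_t)}{\log t}\ \longrightarrow\ -\frac34\qquad\text{as the constant dual step-size tends to }0 .$$

The exponent does not depend on the dynamics, the discount factor, or the numbers of actions and constraints. The main difficulty is that the Lyapunov function is dissipated only through the policy, while part of it is stored in the multiplier. We prove that it is shared equally between them, with errors small enough to identify the exponent from both sides.

**Model-Free Constrained RL.** With one constraint, Theorems 2 and 3 need no deterministic optimum, no coverage and no lower bound on action probabilities. In a finite CMDP, $\widetilde{\mathcal O}(|\mathcal S||\mathcal A|\epsilon^{-2})$ trajectories yield one good iterate. The result extends to log-linear policies. Proposition 2 shows that the restriction to one constraint is necessary.

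### 1.2 RELATED WORK

**Constrained RL with Exact Policy Gradient.** NPG-PD is due to Ding et al. (2020). Its iterates oscillate on small examples, and published last-iterate guarantees modify it by optimism or regularization (Ying et al., 2022; Moskovitz et al., 2023; Ding et al., 2023; Lu et al., 2026). Deterministic policies suffice in atomless CMDPs (Feinberg & Piunovskiy, 2019). Rozada et al. (2024) exploit this with a regularized method.

That strict concavity stabilizes primal-dual dynamics goes back to Arrow, Hurwicz & Uzawa (1958). Our margin condition is the action-gap condition of Farahmand (2011). Natural gradient flows are known to follow entropy-regularized solutions (Müller & Cayci, 2024). The proof of Theorem 1 is guided by the link between no-regret dynamics and acceleration (Wang & Abernethy, 2018), and by energy arguments for Nesterov's equation (Su et al., 2016; Aujol et al., 2019).

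**Model-Free Constrained RL.** Montenegro et al. (2024), Mondal & Aggarwal (2024) and Tran et al. (2026) obtain single-policy guarantees through regularization. Interpolating between Lagrangian-optimal policies to meet one constraint is classical (Beutler & Ross, 1985). We show that the iterates of NPG-PD perform this interpolation by themselves.

| Work | Change to the updates | Output | Complexity |
|---|---|---|---|
| Ding et al. (2020) | none | mixture | $\mathcal O(\epsilon^{-2})$ iterations |
| Ding et al. (2023) | optimism | last iterate | $\mathcal O(\log\frac1\epsilon)$, finite $\mathcal S$, instance-dependent |
| Lu et al. (2026), single loop | regularization | last iterate | $\widetilde{\mathcal O}(\epsilon^{-3.5})$ iterations |
| Mondal & Aggarwal (2024) | regularization | last iterate | $\widetilde{\mathcal O}(\epsilon^{-4})$ samples |
| **Theorem 1** | none | last iterate | exponent $4/3$, two-sided |
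| **Theorems 2–3** | none | selected iterate | $\widetilde{\mathcal O}(\epsilon^{-2})$ iterations and samples |

Table 1: Primal-dual methods for CMDPs. The assumptions differ between rows.

## 2 PRELIMINARIES

**Constrained Reinforcement Learning.** The state space $\mathcal S$ is standard Borel and $2\le|\mathcal A|<\infty$. The initial distribution is $\rho_0$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. We write $|\cdot|$ for the Euclidean norm. The reward, the cost vector in $\mathbb R^m$ and the budget satisfy $|r|,|\mathbf c|,|\mathbf b|\le1$.

Let $x^\pi$ be the discounted state-action occupancy measure, normalized to mass one, and let $d^\pi$ be its state marginal. We write $\langle\cdot,\cdot\rangle$ for integration and $\|\cdot\|$ for the total variation norm. With $J(\pi)=\langle x^\pi,r\rangle$ and $\mathbf c(\pi)=\langle x^\pi,\mathbf c\rangle$, define

$$\mathcal V(\mathbf b')=\sup\{J(\pi):\mathbf c(\pi)\preceq\mathbf b'\},\qquad J_\star=\mathcal V(\mathbf b).$$

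**Strong Duality.** Let $\mathcal L(\pi,\lambda)=J(\pi)+\lambda\cdot(\mathbf b-\mathbf c(\pi))$ and $D(\lambda)=\max_\pi\mathcal L(\pi,\lambda)$.

**Assumption 1** (Slater Condition). *An optimal policy $\pi_\star$ exists, and some policy $\bar\pi$ has $\mathbf c(\bar\pi)\preceq\mathbf b-\iota\mathbf 1$ with $\iota>0$.*

Occupancy measures form a convex set. Hence $\mathcal V$ is concave, and there is an optimal multiplier $\lambda_\star\succeq0$ with $D(\lambda_\star)=J_\star$. Every such multiplier has $\|\lambda_\star\|_1\le2/\iota$. Fix $\Lambda\ge1+2/\iota$, put $\Omega=[0,\Lambda]^m$, and define

$$\mathrm{Err}(\pi)=J_\star-J(\pi)+\Lambda\|(\mathbf c(\pi)-\mathbf b)_+\|_1 .$$

Since $\mathcal L(\pi,\lambda_\star)\le J_\star$, this quantity bounds both the reward gap and the total violation of $\pi$.

**Policy Gradient with Softmax Policy.** Let $V^\pi_\lambda,Q^\pi_\lambda,A^\pi_\lambda$ be the usual unnormalized value and advantage functions for the reward $r-\lambda\cdot\mathbf c$. For $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, a natural gradient step amounts to adding a multiple of $Q^\pi_\lambda$ to $\theta$ (Agarwal et al., 2021). No Fisher matrix is inverted.

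## 3 PRIMAL-DUAL METHOD WITH EXACT POLICY GRADIENT

---
**Algorithm 1** NPG-PD (Ding et al., 2020)

Unless stated otherwise, $\theta_0=0$ and $\lambda_0=0$. With $\pi_t=\pi_{\theta_t}$ and constants $\alpha,\beta>0$, repeat

$$\theta_{t+1}=\theta_t+\alpha Q^{\pi_t}_{\lambda_t},\qquad \lambda_{t+1}=\mathrm{Proj}_\Omega\big(\lambda_t+\beta(\mathbf c(\pi_t)-\mathbf b)\big).$$

---

Let $V^\star,Q^\star$ be the optimal value functions for $r-\lambda_\star\cdot\mathbf c$. Let $a_\star(s)$ be a measurable greedy action, and let $x_\star,d_\star$ be the occupancy measures of the policy $a_\star$. The action gap is $\Delta(s)=\min_{a\ne a_\star(s)}\{V^\star(s)-Q^\star(s,a)\}$.

**Assumption 2** (Deterministic Optimum with Margin). *All coordinates of $\lambda_\star$ are positive, $\chi:=\|d_\star/\rho_0\|_\infty<\infty$, and there is $M$ with $d_\star\{\Delta\le u\}\le Mu$ for all $u>0$.*

By Lemma 2 below, the policy $a_\star$ then solves the CMDP.

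**Assumption 3** (Regular Budget). *$\mathcal V$ has a second-order Taylor expansion at $\mathbf b$.*

Alexandrov's theorem states that a finite concave function on an open convex set has such an expansion almost everywhere. So Assumption 3 holds for almost every strictly feasible budget.

**Proposition 1.** *Under Assumptions 1–2, let $\alpha>0$ and $\beta\le1/(64MH^4\chi^2)$. Then*

$$\sum_{t=0}^\infty\|x^{\pi_t}-x_\star\|^2\le32MH^2\Big(\frac{\log|\mathcal A|}{\alpha}+\frac{|\lambda_\star|^2}{2\beta}+2H\Big).$$

The proof is in Appendix B. It is the first step toward the main theorem, which is proved in Appendix C.

**Theorem 1.** *Under Assumptions 1–3, fix $\alpha>0$ and $\eta>0$. There is $\beta_0>0$ such that, for every $\beta\in(0,\beta_0]$, Algorithm 1 satisfies*

$$\Big|\limsup_{t\to\infty}\frac{\log\mathrm{Err}(\pi_t)}{\log t}+\frac34\Big|\le\eta,\qquad \Big|\limsup_{t\to\infty}\frac{\log|\lambda_t-\lambda_\star|}{\log t}+\frac14\Big|\le\eta .$$

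**Remark 1.** For small $\eta$, all iterates are $\epsilon$-accurate after $\mathcal O(\epsilon^{-4/3-\mathcal O(\eta)})$ steps, and the exponent $4/3$ cannot be lowered. The cumulative error, with no cancellation between rounds, is $\mathcal O(T^{1/4+2\eta})$.

**Remark 2** (Examples). Take any finite CMDP with $\rho_0>0$. At each step let the agent observe fresh, independent, bounded shocks $\xi_a$ with densities at most $f$, and add $\xi_a$ to the reward of action $a$, as in Rust (1987). On the enlarged state space, $Q^\star((s,\xi),a)=q(s,a)+\xi_a$ for some function $q$. A union bound over pairs of actions gives $M\le|\mathcal A|^2f$, and $\chi\le1/\min_s\rho_0(s)$. With one constraint, Theorem 1 therefore applies to almost every budget between the minimum cost and the cost of the unconstrained optimum.

**Remark 3** (Heuristic, not used in the proofs). The policy $\pi_t$ is nearly a best response to the running mean $\bar\lambda_t$ of the multipliers. Thus $(t\bar\lambda)''\approx-\beta\nabla D(\bar\lambda)$. In the time variable $\tau=2\sqrt{\beta t}$, this is Nesterov's equation $\ddot{\bar\lambda}+\frac3\tau\dot{\bar\lambda}+\nabla D(\bar\lambda)=0$. Near a nondegenerate minimum its solutions oscillate with amplitude $\tau^{-3/2}\asymp t^{-3/4}$.

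## 4 PRIMAL-DUAL METHOD FOR MODEL-FREE CONSTRAINED RL

### 4.1 DILEMMA OF RANDOMIZED OPTIMA

In a finite CMDP the optimal policy usually randomizes, and the iterates may oscillate forever. With one constraint, they still pass close to the optimum. From now on $T\ge2$ is a power of two, and

$$\alpha=\frac1{B\sqrt T},\qquad\beta=\frac{\Lambda}{\sqrt T}.\tag{1}$$

**Theorem 2.** *Let $m=1$ and $B=H(1+\Lambda)$. Under Assumption 1, run Algorithm 1 with (1) from any bounded $\theta_0$ and any $\lambda_0\in\Omega$. With $\kappa_0=\sup_{s,a}\log(1/\pi_0(a|s))$,*

$$\min_{t<T}\mathrm{Err}(\pi_t)\le\frac{17B(1+\kappa_0)}{\sqrt T}.$$

**Proposition 2.** *There are a CMDP with $m=2$ satisfying Assumption 1, a bounded initialization and $\epsilon_1>0$ such that the same step-sizes give $\min_{t<T}\mathrm{Err}(\pi_t)\ge\epsilon_1$ for every $T$.*

The proofs are in Appendices D and E.

### 4.2 ESTIMATORS WITH FINITE HORIZON TRAJECTORIES

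Let $m=1$, and write $c,b$ for $\mathbf c,\mathbf b$.

**Assumption 4** (Features). *There are pairs $(s_j,a_j)_{j\le k}$ from which rollouts can start, and features $\phi(s,a)\in\mathbb R^k$ with $\|\phi\|_1\le\ell$, where $\ell\ge1$. For all $\pi,s,a$ and $\lambda\in\Omega$,*

$$\Big|Q^\pi_\lambda(s,a)-\sum_j\phi_j(s,a)Q^\pi_\lambda(s_j,a_j)\Big|\le\epsilon_{\rm app}.$$

In the sampling model of [PD-PG], every finite CMDP satisfies this with $k=|\mathcal S||\mathcal A|$, $\ell=1$ and $\epsilon_{\rm app}=0$.

We estimate $Q^\pi_\lambda(s_j,a_j)$ by the discounted return of one rollout of length $\lceil H\log T\rceil$. A *geometric rollout* starts from $\rho_0$ and stops at step $n$ with probability $(1-\gamma)\gamma^n$ (Paternain, 2018). Its last reward and cost lie in $[-1,1]$ and are unbiased for $J(\pi)$ and $c(\pi)$.

### 4.3 MODEL-FREE ALGORITHM DERIVATION

To *evaluate* a set of indices, we average the last rewards and costs of fresh geometric rollouts, each using an iterate drawn uniformly from the set. This also estimates the mean of $\mathcal L(\pi_t,\lambda)$ over the set.

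---
**Algorithm 2** Model-Free NPG-PD with Iterate Selection

1. Run Algorithm 1 for $T$ steps with (1) and $B=\ell H(1+\Lambda)$. Replace $Q^{\pi_t}_{\lambda_t}$ by $\widehat Q_t=\phi\cdot\hat w_t$, where $\hat w_t$ lists the $k$ rollout returns. Replace $c(\pi_t)$ by the last cost $\hat c_t$ of one geometric rollout.
2. For each $\lambda\in\{0,\Lambda\}$, start from $I=\{T/2,\dots,T-1\}$. Repeatedly keep the half with the larger evaluated mean of $\mathcal L(\pi_t,\lambda)$, until one index $n_\lambda$ remains.
3. If the evaluated cost of $n_0$ is at most $b$, return $\pi_{n_0}$. Otherwise, if that of $n_\Lambda$ exceeds $b$, return $\pi_{n_\Lambda}$.
4. Otherwise, bisect between $n_0$ and $n_\Lambda$ to find adjacent indices whose evaluated costs are $\le b$ and $>b$, respectively. Return the first of these iterates.

---

### 4.4 CONVERGENCE RATE

**Theorem 3.** *Let $m=1$, $\delta\in(0,1)$ and $\mathcal N=\min\{|\mathcal S|,(3T)^{k|\mathcal A|}\}$. Under Assumptions 1 and 4, Algorithm 2 can be run with $(k+1)T+\mathcal O(T\log^3T\log(T/\delta))$ trajectories so that, with probability at least $1-\delta$, its output satisfies*

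$$\mathrm{Err}(\hat\pi)=\mathcal O\Big(\ell H\Lambda\sqrt{\frac{\log(\mathcal N|\mathcal A|T/\delta)}{T}}+\epsilon_{\rm app}\Big).$$

*The implied constants are absolute.*

For a finite CMDP and accuracy $\epsilon$ in unnormalized values, this is $\widetilde{\mathcal O}\big(|\mathcal S||\mathcal A|\Lambda^2(1-\gamma)^{-4}\epsilon^{-2}\big)$ trajectories. The proof is in Appendix D.

### 4.5 COMMENT ON [PD-PG]

The bounds stated in [PD-PG] concern the vanilla gradient. They involve the mismatch coefficient and the smallest probability $c_\star$ ever assigned to an optimal action. Theorem 3 involves neither, saves a factor $|\mathcal S|$, and controls reward and cost at the same iterate.

Our theorems do not cover the vanilla gradient. We also use none of the convergence claims of [PD-PG], which we could not verify: its step (145) replaces $1/\pi_t$ by $1/c_\star$ in front of a logarithm that can be negative.

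## 5 CONCLUSION

For a deterministic optimum with a margin and a regular budget, the last iterate of plain NPG-PD has exponent $3/4$ in the limit of small dual steps. With one constraint, some iterate attains the $T^{-1/2}$ rate known for the mixture, also under sampling. Theorem 1 is restricted to exact gradients, and its threshold $\beta_0$ is not explicit.

# A NOTATIONS

Write $x_t=x^{\pi_t}$, $A_t=A^{\pi_t}_{\lambda_t}$ and $\bar\lambda_t=\frac1t\sum_{j<t}\lambda_j$. Appendices B and C also use:

- **Errors.** $G(\pi)=J_\star-\mathcal L(\pi,\lambda_\star)\ge0$, $G_t=G(\pi_t)$ and $v_t=\mathbf c(\pi_t)-\mathbf b$.
- **Multipliers.** $e_t=\lambda_t-\lambda_\star$, $y_t=\sum_{j<t}e_j$ and $\bar e_t=y_t/t$.
- **Projection.** $h_t=\lambda_{t+1}-\lambda_t$, $n_t=\beta v_t-h_t$ and $r_0=\mathrm{dist}(\lambda_\star,\partial\Omega)>0$.
- **Normalizers.** $z_t(s)=\alpha^{-1}\log\sum_a\pi_t(a|s)e^{\alpha A_t(s,a)}$ and $Z_t=\sum_{j<t}z_j$.
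- **Energies.** $\Psi_t=-\alpha^{-1}\langle x_\star,\log\pi_t\rangle\ge0$, $K_t=|e_t|^2/(2\beta)$ and $F_t=\Psi_t+K_t$.
- **Constants.** $\mu=1/(16MH^2)$ and $\vartheta=\beta H^2\chi^2/\mu$.

# B PROOF OF PROPOSITION 1

**Lemma 1** (Performance Difference; Kakade & Langford, 2002). *For all $\pi,\pi',\lambda$, $\mathcal L(\pi',\lambda)-\mathcal L(\pi,\lambda)=\langle x^{\pi'},A^\pi_\lambda\rangle$.*

**Lemma 2** (Quadratic Growth). *Let $V^\pi_{\mathbf c}$ be the vector of cost value functions, and put $u(\pi)=\langle d_\star,V^\pi_{\mathbf c}-V^{a_\star}_{\mathbf c}\rangle$. For every $\pi$,*

$$\|x^\pi-x_\star\|\le\sqrt{G(\pi)/\mu},\qquad|u(\pi)|\le H\chi\sqrt{G(\pi)/\mu}.$$

*Proof.* Couple the trajectories of $\pi$ and $a_\star$ until the first time $\tau$ at which their actions differ. Then

$$\|x^\pi-x_\star\|\le2\,\mathbb E_{\rho_0}\gamma^\tau,\qquad|u(\pi)|\le2H\,\mathbb E_{d_\star}\gamma^\tau\le2H\chi\,\mathbb E_{\rho_0}\gamma^\tau .$$

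Define $\nu(U)=(1-\gamma)\mathbb E_{\rho_0}[\gamma^\tau\mathbb 1\{\tau<\infty,s_\tau\in U\}]$. The greedy trajectory is also at $s_\tau$ at time $\tau$, so $\nu\le d_\star$. Lemma 1 gives $\int\Delta\,d\nu\le\langle x^\pi,V^\star-Q^\star\rangle=G(\pi)$.

Splitting $\mathcal S$ according to whether $\Delta\le u$ gives $\nu(\mathcal S)\le Mu+G(\pi)/u$ for every $u>0$. Optimizing in $u$ yields $2\,\mathbb E_{\rho_0}\gamma^\tau=2H\nu(\mathcal S)\le4H\sqrt{MG(\pi)}$. $\square$

Since $G(\pi_\star)=0$, we may take $\pi_\star=a_\star$. Complementary slackness gives $\mathbf c(\pi_\star)=\mathbf b$. Consequently

$$\mathcal L(\pi_\star,\cdot)\equiv J_\star,\qquad\mathcal L(\pi_t,\lambda_\star+e)=J_\star-G_t-e\cdot v_t,\qquad|v_t|^2\le G_t/\mu.\tag{2}$$

The policy update reads

$$\log\pi_{t+1}-\log\pi_t=\alpha(A_t-z_t).\tag{3}$$

The next lemma follows Agarwal et al. (2021) and Ding et al. (2020).

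**Lemma 3.** *At every state, $0\le z_t\le V^{\pi_{t+1}}_{\lambda_t}-V^{\pi_t}_{\lambda_t}$. Hence $\|Z_t\|_\infty\le2H(1+\sqrt m\Lambda)+H\beta\sum_{j<t}|v_j|$.*

*Proof.* Jensen's inequality gives $z_t\ge0$. By (3), $\sum_a\pi_{t+1}A_t=z_t+\alpha^{-1}\mathrm{KL}(\pi_{t+1}\|\pi_t)\ge z_t$. The value difference is the expected discounted sum of these nonnegative terms, so it is at least the first one. Now telescope, using $|V^\pi_{\lambda_{t+1}}-V^\pi_{\lambda_t}|\le H|h_t|\le H\beta|v_t|$. $\square$

Put $u_t=u(\pi_t)$, and define

$$W_t=\langle d_\star,V^{\pi_\star}_{\lambda_t}-V^{\pi_t}_{\lambda_t}\rangle,\qquad E_t=F_t+W_t-\vartheta G_t .$$

We have $W_t-e_t\cdot u_t=\langle d_\star,V^\star-V^{\pi_t}_{\lambda_\star}\rangle$ and $(1-\gamma)\rho_0\le d_\star\le\chi\rho_0$. Together with Lemma 2, this gives

$$G_t\le W_t-e_t\cdot u_t\le H\chi G_t,\qquad|e_t\cdot u_t|\le\sqrt{2\vartheta K_tG_t}.\tag{4}$$

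**Lemma 4** (Energy). *For all $t$,*

$$E_{t+1}\le E_t-(1-2\vartheta)G_t-r_0|n_t|/\beta,\tag{5}$$

$$F_{t+1}\ge F_t-G_t\ \text{ if }n_t=0,\qquad F_{t+1}\ge r_0^2/(2\beta)\ \text{ if }n_t\neq0.\tag{6}$$

*Proof.* By (2), (3) and Lemma 1,

$$\Psi_{t+1}-\Psi_t=-G_t-e_t\cdot v_t+\langle d_\star,z_t\rangle .$$

Expanding the square in $K_t$ gives

$$K_{t+1}-K_t=e_t\cdot v_t+h_t\cdot v_t-\frac{|h_t|^2}{2\beta}-\frac{n_t\cdot e_{t+1}}\beta .$$

If $n_t=0$, then $h_t=\beta v_t$, and adding the two identities gives the first part of (6). If $n_t\ne0$, then $\lambda_{t+1}\in\partial\Omega$, which gives the second.

The vector $n_t$ is an outward normal to $\Omega$ at $\lambda_{t+1}$, and $\Omega$ contains the ball of radius $r_0$ about $\lambda_\star$. Hence $n_t\cdot e_{t+1}\ge r_0|n_t|$. Lemma 3 gives $\langle d_\star,z_t\rangle\le W_t-W_{t+1}+h_t\cdot u_{t+1}$. Finally,

$$h_t\cdot(v_t+u_{t+1})-\frac{|h_t|^2}{2\beta}\le\beta\big(|v_t|^2+|u_{t+1}|^2\big)\le\vartheta(G_t+G_{t+1}).$$

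Adding these relations proves (5). $\square$

**Proof of Proposition 1.** The condition on $\beta$ means $\vartheta\le1/4$. By (4), $W_t\ge G_t-K_t/2-\vartheta G_t$, so $E_t\ge F_t/2$. Summing (5) gives

$$F_t\le2E_0,\qquad\sum_tG_t\le2E_0,\qquad\text{where }E_0\le\frac{\log|\mathcal A|}\alpha+\frac{|\lambda_\star|^2}{2\beta}+2H.\tag{7}$$

Lemma 2 completes the proof. $\square$

# C PROOF OF THEOREM 1

Assume $\beta\le1$ and $\vartheta\le1/4$. The constants $C$, and those in $\mathcal O(\cdot)$, depend on the CMDP, $\Lambda$ and $\alpha$. They do not depend on $t$, $\beta$ or $\eta$.

## C.1 AUXILIARY LEMMA

For $t\ge1$ define

$$\zeta_t=20+\log t+\beta\sum_{j<t}\sqrt{G_j},\qquad R_t=\zeta_t^2/t .$$

Lemma 3 gives $\|Z_t\|_\infty\le C\zeta_t$. Cauchy–Schwarz and (7) give $R_t\le C$.

**Lemma 5.** *For $t\ge1$,*

$$tG_t+t|\bar e_t|^2\le C(\Psi_t+R_t),\qquad\Psi_t\le C(t|v_t|^2+R_t).\tag{8}$$

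*For every $\eta\in(0,1)$ there is $\omega_\eta>0$, independent of $\beta$, such that $|v_t|\le\omega_\eta$ implies*

$$|tG_t-\Psi_t|+|y_t\cdot v_t+2\Psi_t|\le C(\eta\Psi_t+\eta^{-3}R_t).\tag{9}$$

*Proof.* Sum (3) over time and integrate against $x^\pi-x_\star$. By Lemma 1, every policy $\pi$ satisfies

$$t\big(\mathcal L(\pi,\bar\lambda_t)-J_\star\big)=\Psi_t+\alpha^{-1}\langle x^\pi,\log\pi_t\rangle+\langle d^\pi-d_\star,Z_t\rangle.\tag{10}$$

*The current policy.* Use $-p\log p\le1-p$ for the action $a_\star(s)$, and $-p\log p\le p\log t+1/t$ for the others. This gives

$$0\le-\langle x_t,\log\pi_t\rangle\le(1+\log t)\|x_t-x_\star\|+|\mathcal A|/t .$$

Thus (10) with $\pi=\pi_t$ yields

$$|tG_t+y_t\cdot v_t+\Psi_t|\le C\big(\sqrt{G_t}\,\zeta_t+R_t\big).\tag{11}$$

*A best response.* Let $\pi'$ maximize $\mathcal L(\cdot,\bar\lambda_t)$. Comparing it with $\pi_\star$ gives $G(\pi')\le|\bar e_t|\|x^{\pi'}-x_\star\|$. By Lemma 2, $\|x^{\pi'}-x_\star\|\le|\bar e_t|/\mu$. Thus (10) yields $t(D(\bar\lambda_t)-J_\star)\le\Psi_t+C|\bar e_t|\zeta_t$.

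For $v$ near zero put $\Gamma(v)=J_\star+\lambda_\star\cdot v-\mathcal V(\mathbf b+v)$. Weak duality says $D(\lambda)\ge\mathcal V(\mathbf b+v)-\lambda\cdot v$ for $\lambda\succeq0$. Hence $\Gamma\ge0=\Gamma(0)$, and

$$-y_t\cdot v-t\Gamma(v)\le\Psi_t+C|\bar e_t|\zeta_t.\tag{12}$$

By Assumption 3, $\Gamma$ is a quadratic form plus $o(|v|^2)$.

*Proof of (8).* The vectors $\bar e_t$ are bounded, so we may take $v=-\bar e_t/C'$ in (12) with $C'$ a large constant. This gives $t|\bar e_t|^2\le C(\Psi_t+|\bar e_t|\zeta_t)$, and hence $t|\bar e_t|^2\le C(\Psi_t+R_t)$.

Next, (11) and $|v_t|\le C\sqrt{G_t}$ give $tG_t\le C(t|\bar e_t|^2+R_t)$. This proves the first inequality. It also shows that the error terms in (11) and (12) are at most $C\sigma$, where $\sigma=\sqrt{\Psi_tR_t}+R_t$. Now (11) gives $\Psi_t\le t|\bar e_t||v_t|+C\sigma$, and Young's inequality proves the second.

*Proof of (9).* By the definition of $\mathcal V$, $\Gamma(v_t)\le G_t$. If $|v_t|$ is small enough in terms of $\eta$, then

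$$\Gamma((1\pm\eta)v_t)\le(1\pm\eta)^2\Gamma(v_t)+\eta^2|v_t|^2\le(1\pm2\eta+C\eta^2)G_t .$$

Take $v=(1\pm\eta)v_t$ in (12), and substitute $-y_t\cdot v_t=\Psi_t+tG_t+\mathcal O(\sigma)$ from (11). The terms of order zero in $\eta$ cancel, leaving

$$\pm\eta(\Psi_t-tG_t)\le C\eta^2tG_t+C\sigma .$$

Divide by $\eta$, and apply (8) and $\sqrt{\Psi_tR_t}\le\eta^2\Psi_t+\eta^{-2}R_t$. This bounds the first term of (9). The second then follows from (11). $\square$

## C.2 DETAILS FOR PROOF OF THEOREM 1

It suffices to prove the theorem for small $\eta$, with $C\eta$ in place of $\eta$. We choose $\eta$ first, then $N=N(\eta)$, and then $\beta$.

By (7) and (8), $|v_t|^2+|\bar e_t|^2\le C/(\beta t)$. Choose $N\ge\max\{\eta^{-2},r_0\}$ so that $|v_t|\le\omega_\eta$ and $|\bar e_t|\le r_0$ for all $t\ge t_1:=\lceil N/\beta\rceil$. Take $\beta\le\eta$. Define

$$X_t=\bar e_t\cdot e_t/\beta,\qquad F_t^+=E_t-X_t/4,\qquad F^-_t=F_t-X_t/4 .$$

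For $t\ge t_1$, (8) gives

$$|X_t|\le C(F_t+R_t)/\sqrt{\beta t}\le C\eta(F_t+R_t).\tag{13}$$

Call $t\ge t_1$ *good* if $R_t\le\eta^4F_t$.

**Two-Sided Recursion at Good Times.** At a good time, (9) gives

$$tG_t=\Psi_t+\mathcal O(\eta)F_t,\qquad y_t\cdot v_t=-2\Psi_t+\mathcal O(\eta)F_t.\tag{14}$$

In particular $G_t\le C\eta^2F_t$. So (2), (4) and (13) show that $e_t\cdot v_t$, $E_t-F_t$ and $F_t^\pm-F_t$ are all $\mathcal O(\eta)F_t$.

From $y_{t+1}=y_t+e_t$ and $e_{t+1}=e_t+\beta v_t-n_t$, we obtain the exact identity

$$(t+1)X_{t+1}-tX_t=2K_t+y_t\cdot v_t+e_t\cdot v_t-y_{t+1}\cdot n_t/\beta .$$

With (13) and (14), it becomes

$$X_{t+1}-X_t=\frac{2K_t-2\Psi_t+\mathcal O(\eta)F_t}{t}-\frac{\bar e_{t+1}\cdot n_t}{\beta}.$$

Subtract one quarter of this from (5) and from (6). The main terms add up to

$$-\frac{\Psi_t}t-\frac{K_t-\Psi_t}{2t}=-\frac{F_t}{2t}.$$

The projection term is absorbed by the last term of (5), because $|\bar e_{t+1}|\le r_0$. Hence, at good times,

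$$F^+_{t+1}\le\Big(1-\frac{1/2-C\eta}t\Big)F_t^+,\qquad F^-_{t+1}\ge\Big(1-\frac{1/2+C\eta}t\Big)F^-_t\ \text{ if }n_t=0.\tag{15}$$

**Every Time after $t_1$ Is Good.** We prove by induction that

$$R_t\le\eta^4F_t^-/4\qquad(t\ge t_1).\tag{16}$$

By (13), $(F_t-R_t)/2\le F^-_t\le2F_t+R_t$. So (16) implies that $t$ is good. Since $R_t\le C$, these inequalities also show that (16) holds whenever $F_t\ge C\eta^{-4}$.

For the base case, put $t_0=\lfloor r_0/(4\beta)\rfloor\le t_1$. We have $|\lambda_\star|\ge r_0$ and $|\lambda_{t_0}|\le2\beta t_0\le r_0/2$. Thus $F_{t_0}\ge r_0^2/(8\beta)$. By (6) and (8), each later step satisfies

$$F_{t+1}\ge r_0^2/(2\beta)\qquad\text{or}\qquad F_{t+1}+1\ge(1-C/t)(F_t+1).$$

For small $\beta$ we have $t_1/t_0\le CN$, and therefore $F_{t_1}+1\ge(CN)^{-C}r_0^2/(8\beta)$. This gives (16) at $t_1$ once $\beta$ is small.

Now assume (16) at $t$. If $n_t\ne0$, then $F_{t+1}\ge r_0^2/(2\beta)$, which gives (16) at $t+1$ for small $\beta$.

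If $n_t=0$, put $Y_t=\sqrt{tF_t^-}$, so that (16) reads $\zeta_t\le\eta^2Y_t/2$. For small $\eta$, (15) gives

$$Y_{t+1}^2\ge(1+1/t)(1-0.6/t)Y_t^2\ge(1+0.1/t)^2Y_t^2 .$$

We also have $\eta^2Y_t\ge2\zeta_t\ge40$ and $\sqrt{G_t}\le CY_t/t$. If $C\beta\le\eta^2/40$, it follows that

$$\zeta_{t+1}-\zeta_t\le\frac{1+C\beta Y_t}t\le\frac{\eta^2Y_t}{20t}\le\frac{\eta^2}2(Y_{t+1}-Y_t).$$

This closes the induction.

**Bounding the Energy.** The first recursion in (15) now holds for all $t\ge t_1$, so $F_t\to0$. By (6), $n_t=0$ for all large $t$. The second recursion then applies too, and $F^-_t>0$ by (16). Thus, for some $C_1$ that may depend on $\beta$ and $\eta$, and all large $t$,

$$C_1^{-1}t^{-1/2-C\eta}\le F_t\le C_1t^{-1/2+C\eta}.\tag{17}$$

**Bounding the Error from Both Sides.** We have $\mathrm{Err}(\pi_t)=G_t-\lambda_\star\cdot v_t+\Lambda\|(v_t)_+\|_1\ge r_0|v_t|$. Also $\mathrm{Err}(\pi_t)\le C\|x_t-x_\star\|\le C\sqrt{F_t/t}$ and $|e_t|\le\sqrt{2\beta F_t}$. So (17) gives both upper bounds.

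Suppose that $\Psi_t\le F_t/4$ for all large $t$. Then (6) and (14) give $F_{t+1}\ge(1-\frac1{3t})F_t$, contradicting (17). So $\Psi_t>F_t/4$ infinitely often. At those times, (8) and $R_t\le\eta^4F_t$ give $|v_t|^2\ge F_t/(Ct)$. With (17), this proves the lower bound for $\mathrm{Err}(\pi_t)$.

Suppose that $K_t\le F_t/4$ for all large $t$. Then (5) and (14) give $E_{t+1}\le(1-\frac2{3t})E_t$, again contradicting (17). So $|e_t|^2>\beta F_t/2$ infinitely often, which proves the lower bound for the multiplier. $\square$

# D PROOFS OF THEOREMS 2 AND 3

## D.1 AUXILIARY LEMMA

Let $\widehat A_t=\widehat Q_t-\sum_a\pi_t(a|\cdot)\widehat Q_t(\cdot,a)$. Note that $|\widehat Q_t|\le B$. The following lemma is deterministic and allows any bounded initialization.

**Lemma 6.** *Suppose that, for all $n\le T$ and $\lambda\in\{0,\lambda_\star,\Lambda\}$,*

$$\Big\|\sum_{t<n}(\widehat A_t-A_t)\Big\|_\infty\le T\xi,\qquad\Big|\sum_{t<n}(\lambda_t-\lambda)(\hat c_t-c(\pi_t))\Big|\le T\xi .$$

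*Suppose also that every evaluated reward and cost has error at most $\epsilon'=1/(\sqrt T\log_2T)$. Then the selected iterate has $\mathrm{Err}\le17\bar\epsilon$, where $\bar\epsilon=\xi+B(1+\kappa_0)/\sqrt T$.*

*Proof.* **Every Late Iterate Is Nearly Pareto Optimal.** As in (3), $\log\pi_{t+1}-\log\pi_t=\alpha(\widehat A_t-\hat z_t)$, and Hoeffding's lemma gives $0\le\hat z_t\le\alpha B^2/2$. By Lemma 1, for every $\pi$,

$$\Big|\sum_{t<n}\big(\mathcal L(\pi,\lambda_t)-\mathcal L(\pi_t,\lambda_t)\big)-\frac1\alpha\Big\langle x^\pi,\log\frac{\pi_n}{\pi_0}\Big\rangle\Big|\le T\xi+\frac{B\sqrt T}2 .$$

The integral is at most $\kappa_0$. For $\pi=\pi_n$ it is an average of KL divergences, so it is nonnegative. Apply this to $\pi_\star$ and $\pi_n$, using $\mathcal L(\pi_\star,\lambda_t)\ge J_\star$:

$$nJ_\star-T\bar\epsilon\le\sum_{t<n}\mathcal L(\pi_t,\lambda_t)\le n\mathcal L(\pi_n,\bar\lambda_n)+T\bar\epsilon.\tag{18}$$

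Thus $\mathcal L(\pi_n,\bar\lambda_n)\ge J_\star-4\bar\epsilon$ for $n\in I$. Since $0\le\bar\lambda_n\le\Lambda$,

$$\mathrm{Err}(\pi_n)\le4\bar\epsilon+\Lambda|c(\pi_n)-b|\qquad(n\in I).\tag{19}$$

**Bounding the Means over $I$.** Telescope $|\lambda_t-\lambda|^2$ over any subinterval of $\{0,\dots,T-1\}$. For $\lambda\in\{0,\lambda_\star,\Lambda\}$ this gives

$$\sum_t\big(\mathcal L(\pi_t,\lambda_t)-\mathcal L(\pi_t,\lambda)\big)\le\frac{\Lambda^2}{2\beta}+2\beta T+2T\xi\le3T\bar\epsilon.\tag{20}$$

Taking $\lambda=\lambda_\star$ gives $\sum_{t<T/2}\mathcal L(\pi_t,\lambda_t)\le TJ_\star/2+3T\bar\epsilon$. Subtract this from the left inequality of (18) at $n=T$, and apply (20) on $I$. For $\lambda\in\{0,\Lambda\}$, the mean of $\mathcal L(\pi_t,\lambda)$ over $I$ is then at least $J_\star-14\bar\epsilon$.

Each halving lowers this mean by at most $2(1+\Lambda)\epsilon'$. Therefore $\mathcal L(\pi_{n_\lambda},\lambda)\ge J_\star-16\bar\epsilon$.

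**Checking the Output.** We have

$$\mathrm{Err}(\pi)=J_\star-\mathcal L(\pi,0)+\Lambda(c(\pi)-b)_+=J_\star-\mathcal L(\pi,\Lambda)+\Lambda(b-c(\pi))_+ .$$

So an output from step 3 has error at most $16\bar\epsilon+\Lambda\epsilon'\le17\bar\epsilon$.

The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\le1/\sqrt T$. Lemma 1, applied to the cost, gives $|c(\pi_{t+1})-c(\pi_t)|\le H/\sqrt T$. An output from step 4 therefore has $|c(\pi_n)-b|\le\epsilon'+H/\sqrt T$. By (19), its error is at most $6\bar\epsilon$. $\square$

## D.2 DETAILS FOR PROOFS OF THEOREMS 2 AND 3

Theorem 2 is Lemma 6 with exact values and $\xi=0$.

For Theorem 3, let $\bar w_t$ be the conditional mean of $\hat w_t$ given the past. Assumption 4 and the rollout length give $\|\phi\cdot\bar w_t-Q^{\pi_t}_{\lambda_t}\|_\infty\le\epsilon_{\rm app}+B/T$. Up to twice this bias, $(\widehat A_t-A_t)(s,a)$ equals

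$$\Big(\phi(s,a)-\sum_{a'}\pi_t(a'|s)\phi(s,a')\Big)\cdot(\hat w_t-\bar w_t),$$

which is a martingale difference bounded by $4B$.

Take an $(\ell/T)$-net of $\mathcal S$ in the pseudometric $\max_a\|\phi(s,a)-\phi(s',a)\|_1$. By a volume bound, it can be chosen with at most $\mathcal N$ points. Since $\theta_0=0$, moving a state to its net point changes its logits by at most $\alpha B=1/\sqrt T$. Each martingale difference therefore changes by at most $6B/\sqrt T$.

The second sum in Lemma 6 has martingale differences bounded by $2\Lambda$. Azuma's inequality and a union bound show that, with probability at least $1-\delta/2$, both displayed hypotheses of Lemma 6 hold with

$$\xi=\mathcal O\big(B\sqrt{\log(\mathcal N|\mathcal A|T/\delta)/T}+\epsilon_{\rm app}\big).$$

Steps 2–4 make at most $5\log_2T$ evaluations. By Hoeffding's inequality, $\mathcal O(T\log^2T\log(T/\delta))$ rollouts each make all of them $\epsilon'$-accurate with probability at least $1-\delta/2$.

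It remains to treat the initialization term $B\kappa_0/\sqrt T$ in Lemma 6, where $\kappa_0=\log|\mathcal A|$. With (1) as written, it adds $\mathcal O(B\log|\mathcal A|/\sqrt T)$ to the error. To obtain exactly the bound stated in Theorem 3, run step 1 with the primal step-size multiplied by $\sqrt{1+\kappa_0}$. In the proof of Lemma 6, the step-size $\alpha$ enters only through the three quantities

$$\frac{\kappa_0}{\alpha T},\qquad\frac{\alpha B^2}2,\qquad\Lambda H\alpha B .$$

Each is then at most $B\sqrt{(1+\kappa_0)/T}$. The lemma therefore holds with $\bar\epsilon=\xi+2B\sqrt{(1+\kappa_0)/T}$, which proves Theorem 3. $\square$

# E PROOF OF PROPOSITION 2

Let the state $s$ be uniform on the unit circle, redrawn independently at each step. Take

$$\mathcal A=\{-1,1\},\qquad\mathbf c(s,a)=as,\qquad\mathbf b=0,\qquad\lambda_\star=(\tfrac12,\tfrac12),\qquad r=\lambda_\star\cdot\mathbf c .$$

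The policy $a=-\mathrm{sign}(s_1+s_2)$ is strictly feasible, and the uniform policy is optimal with $J_\star=0$. Hence $\mathrm{Err}(\pi)\ge\frac12|\mathbf c(\pi)|$.

Let $\psi(y)=\mathbb E_s\log\cosh(y\cdot s)$. This function is radial and nonnegative, and $0\prec\nabla^2\psi\preceq\frac12I$. It follows that $|\nabla\psi|^2\le\psi$, that $\nabla\psi(y)=f(|y|)y$ with $f>0$, and that $|\nabla\psi(y)|$ increases with $|y|$.

Start from $\theta_0(s,a)=-a\,y_0\cdot s$ and $\lambda_0=\lambda_\star+e_0$, where $y_0=(\epsilon_0,0)$ and $e_0=(0,\epsilon_0)$. Up to terms independent of $a$, the logits keep the form $-a\,y_t\cdot s$, and $\mathbf c(\pi_t)=-\nabla\psi(y_t)$. While the projection is inactive, $e_t=\lambda_t-\lambda_\star$ and $y_t$ satisfy

$$y_{t+1}=y_t+\alpha e_t,\qquad e_{t+1}=e_t-\beta\nabla\psi(y_t).$$

Put $\mathcal E_t=\frac{2\beta}\alpha\psi(y_t)+|e_t|^2$. The bounds on $\psi$ give $\mathcal E_{t+1}\le(1+\alpha\beta/2)\mathcal E_t$. By (1), $\alpha\beta T\le1$ and $\beta/\alpha=\Lambda B$. So some $\epsilon_0>0$, independent of $T$, ensures $|e_t|\le\frac12$ for all $t\le T$. By induction, the projection is never active.

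Finally,

$$\det(y_{t+1},e_{t+1})=\big(1+\alpha\beta f(|y_t|)\big)\det(y_t,e_t).$$

Thus $|y_t||e_t|\ge\epsilon_0^2$, and so $|y_t|\ge2\epsilon_0^2$. Hence $\mathrm{Err}(\pi_t)\ge\frac12|\nabla\psi(y_t)|$ is bounded below by a positive constant that depends on neither $t$ nor $T$. $\square$
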